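\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Id}{\mathcal{I}}
\newcommand{\Cu}{\mathcal{C}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Or}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\curl}{curl}

\title{\LARGE\bf Parameter-free speed estimation, identification and sensorless control of saturated induction motors by signal injection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the energy-based model of the saturated induction motor. The magnetic energy is an unknown smooth rotation-invariant function whose stator and mutual Hessian blocks are invertible. We prove that at every state, zero stator frequency included, the electrical rotor speed is given by one explicit formula in the virtual measurements created by signal injection. The formula is the same for all motors and needs no saliency. Its only parameter is the stator resistance, which is itself given by a parameter-free formula. Two consequences follow when the energy is convex, the mutual block is uniformly invertible and the load satisfies mild bounds. First, the stator terminals determine the whole energy function, up to a scaling and a rotation of the rotor flux. Second, a single sensorless controller containing no motor parameter achieves semiglobal practical speed tracking for all these motors. The results require very accurate current samples and ignore voltage limits: the speed formula uses virtual measurements of order 4, and the resistance formula of order 15.
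\end{abstract}

\section{Introduction}
A sensorless drive must control the speed of an Induction Motor (IM) from the stator currents alone. The hard case is zero stator frequency, where a whole curve of steady states with different speeds and loads produces the same voltages and currents \cite{Canudas,Ibarra}. Refining the magnetic model does not remove this loss of observability~\cite{Basic08}.

The usual remedy is to inject a high-frequency voltage and read a saliency in the current ripple~\cite{Jansen}. Combes, Malrait, Martin and Rouchon~\cite{Source} analyzed this method for a general saturated IM, using the energy-based model of~\cite{Jebai} and the virtual measurements of~\cite{Virtual}. They verified numerically, for one fictitious energy function, that saturation-induced saliency restores first-order observability. Their analysis leaves three questions open. Does injection work for every saturation law? Can that law be determined, given that rotor currents are not measured? And can the motor be controlled when the law is unknown?

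Existing answers need prior knowledge of the motor or a shaft sensor. Low-frequency injection allows zero-frequency operation without saliency, but relies on an equivalent circuit \cite{Hinkkanen05,Basic11}. The sensorless designs with convergence proofs in \cite{MarinoBook,Pyrkin} assume linear magnetics and known inductances. Saturation is identified either within a chosen circuit structure \cite{Ranta,Molsa}, or as steady-state maps on a bench where the speed is measured~\cite{Kullick}. We know of no result on sensorless estimation or control that covers an arbitrary unknown energy function.

In this paper we answer the three questions positively, for the model of~\cite{Source} with a load depending on time and speed.
\begin{itemize}
\item Under the nondegeneracy assumption of~\cite{Source}, the speed, the stator flux, the stator resistance, and the suitably normalized torque, load and inertia are \emph{universal} functions of finitely many virtual measurements. One formula serves for all motors and all states (Theorems~\ref{th:speed} and~\ref{th:Rs}). Saliency alone cannot achieve this (Proposition~\ref{pr:two}).
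\item Under additional global assumptions (Definition~\ref{def:motor}), the terminals determine the energy up to a scaling and a rotation of the rotor flux. With the reflection symmetry of~\cite{Source}, only the turns ratio is left free (Theorem~\ref{th:ident}).
\item Under the same global assumptions, one controller achieves speed tracking for every motor, from any compact set of initial states, with a residual error of the order of the injection period (Theorem~\ref{th:control}). Only the required smallness of that period depends on the motor and on the compact set.
\end{itemize}

The main idea is short. At fixed stator current, the rotor flux moves along a gradient field plus a rigid rotation at the rotor speed. The unknown energy enters only the gradient, so \emph{the speed is half the curl of the rotor flux dynamics}. A curl requires a metric, and the relevant one, defined by the rotor losses, turns out to be measurable at the stator. Reading the metric of a gradient system from its external behavior is an idea from the theory of reciprocal systems, see~\cite{Cortes}; here we use it to measure the defect of reciprocity.

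Section~\ref{sec:model} presents the model and the virtual measurements. Section~\ref{sec:obs} derives the universal formulas. They are applied to identification in section~\ref{sec:ident} and to control in section~\ref{sec:control}.

\section{The saturated IM and its virtual measurements}\label{sec:model}
\subsection{The class of motors}
In the stator frame, the model of \cite{Jebai,Source} is
\begin{align*}
\dot\phi_s&=u-R_s\imath_s,\qquad
\dot\phi_r=-R_r\imath_r+\omega\J\phi_r,\\
\tfrac{J_l}{n}\dot\omega&=n\phi_r^T\J\imath_r-T_l,\qquad
\J:=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.
\end{align*}
The currents $(\imath_s,\imath_r)$ form the gradient of the magnetic energy $\mathcal H_m(\phi_s,\phi_r)$. Here $\omega$ is the electrical speed, $n$ the number of pole pairs, $J_l$ the inertia and $T_l(t,\omega)$ the load torque.

We absorb the rotor resistance by setting
\[
\phi:=\phi_s,\quad i:=\imath_s,\quad
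\psi:=\phi_r/\sqrt{R_r},\quad j:=\sqrt{R_r}\,\imath_r,
\]
and $H(\phi,\psi):=\mathcal H_m(\phi_s,\phi_r)$, $c:=n^2/J_l$, $\ell:=nT_l/J_l$. Then
\begin{subequations}\label{eq:model}
\begin{align}
\dot\phi&=u-R_si, & i&=\nabla_\phi H,\\
\dot\psi&=F:=-j+\omega\J\psi, & j&=\nabla_\psi H,\\
\dot\omega&=c\tau-\ell(t,\omega), & \tau&:=-j\cdot\J\psi,
\end{align}
\end{subequations}
where $\tau$ is the electromagnetic torque per pole pair. The input is $u$ and the measurement is $i$.

\begin{definition}\label{def:motor}
A \emph{motor} is a system~\eqref{eq:model} with $R_s,c>0$ and $\ell$ smooth, such that:
\begin{itemize}
\item $H$ is smooth on a connected open set $\mathcal D\subset\R^4$ containing the origin;
\item $\mathcal D$ and $H$ are invariant when $\phi$ and $\psi$ are rotated by the same angle;
\item $S:=\partial i/\partial\phi$ and $B:=\partial i/\partial\psi$ are invertible on $\mathcal D$.
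\end{itemize}
The motor is \emph{global} if moreover $\mathcal D=\R^4$, $H$ is convex, $B^{-1}$ is bounded, $\omega\ell\ge-C(1+\omega^2)$ for some constant $C$, and $\ell$ and each of its derivatives are bounded for $t\ge0$ and bounded~$\omega$.
\end{definition}

The invertibility of $S$ and $B$ is part of the nondegeneracy assumed in~\cite{Source}, where $S$ is called the saliency matrix. Unsaturated energies meet the global requirements, and so do their invariant perturbations with uniformly small Hessian. A strongly saturated example is~\eqref{eq:example} below.

Global motors have two properties that we shall use.

(P1) Solutions with bounded input exist for all $t\ge0$. Indeed, invariance gives $\nabla H(0)=0$, so convexity gives $\phi\cdot i+\psi\cdot j\ge0$. Hence $\frac{d}{dt}(|\phi|^2+R_s|\psi|^2)\le2\phi\cdot u$. The fluxes are thus bounded on bounded time intervals, and so is $\omega$ by the condition on $\omega\ell$.

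(P2) The map $(\phi,\psi)\mapsto(j,\psi)$ is a diffeomorphism of $\R^4$. Indeed, for fixed $\psi$ the Jacobian $\partial j/\partial\phi=B^T$ has a bounded inverse, so $\phi\mapsto j$ is a diffeomorphism of $\R^2$ by Hadamard's global inverse function theorem.

\subsection{Virtual measurements of arbitrary order}
With $p:=(t,\phi,\psi,\omega)$, the model reads $\dot p=G_0+u_1G_1+u_2G_2$, where $G_k=\partial/\partial\phi_k$ for $k=1,2$. Vector fields act on functions by differentiation. For a word $w=a_1\dots a_k$ in the letters $0,1,2$, we call
\[
y_w:=G_{a_1}\cdots G_{a_k}i
\]
a \emph{virtual measurement of order $|w|=k$}. We write $y^m$ for the list of those of order at most $m$, including $i$ itself. The virtual measurements of~\cite{Source} are combinations of $y_1$ and $y_2$, the columns of $S$.

The next lemma says that $y^m$ can be measured. It is a variant of classical facts on Chen--Fliess series and universal inputs \cite{Fliess,Wang}; see~\cite{Surroop} for an approach to higher-order virtual measurements by averaging.

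\begin{lemma}\label{le:demod}
Fix $m$ and three vectors, as small as desired, which span $\R^2$ and sum to zero. There are a zero-mean piecewise constant signal $s$ on $[0,1]$ taking these three values, instants $\sigma_1,\dots,\sigma_d\in[0,1]$ and an estimator $\hat y$, all independent of the motor, with the following property. Apply
\begin{equation}\label{eq:inj}
u(t)=\bar u+s\bigl((t-t_0)/\eps\bigr),\qquad t_0\le t<t_0+\eps,
\end{equation}
with $\bar u$ constant. Then $\hat y$, computed from $\eps$, $\bar u$ and the samples $i(t_0+\eps\sigma_l)$, satisfies
\[
\hat y=y^m(p(t_0))+\Or(\eps)\quad\text{as }\eps\to0.
\]
The bound is uniform for $(p(t_0),\bar u)$ in a compact set, and also in $t_0\ge0$ for a global motor. It persists under sample errors of size $\Or(\eps^{m+1})$.
\end{lemma}

\begin{proof}
Define $\bar y_w$ like $y_w$, with $G_0$ replaced by $\bar G_0:=G_0+\bar u_1G_1+\bar u_2G_2$. Let $s_0:=1$, $I_\emptyset:=1$ and $I_{wa}(\sigma):=\int_0^\sigma I_ws_a$. Applying the fundamental theorem of calculus $m+1$ times gives
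\begin{equation}\label{eq:CF}
i(t_0+\eps\sigma)=\sum_{|w|\le m}\eps^{|w|}I_w(\sigma)\bar y_w+\Or(\eps^{m+1}),
\end{equation}
with $\bar y_w$ evaluated at $p(t_0)$. The remainder is controlled by the $\bar y_w$ of order $m+1$ near $p(t_0)$, whence the uniformity.

We choose $s$ so that the functions $I_w$, $|w|\le m$, are linearly independent. Let $\mathcal A$ be the algebra of noncommutative polynomials in $A_0,A_1,A_2$, truncated above degree $m$, and let $I(\sigma):=\sum I_w(\sigma)A_{a_1}\cdots A_{a_k}$. Holding a value $(s_1,s_2)$ for a time $\theta$ multiplies $I$ on the right by $e^{\theta C}$, where $C=A_0+s_1A_1+s_2A_2$. The three available elements $C$ span the same space as $A_0,A_1,A_2$. Differentiating at $\theta_1=\dots=\theta_k=0$ therefore shows that the products $e^{\theta_1C_1}\cdots e^{\theta_kC_k}$, $\theta_l\ge0$, span $\mathcal A$.

Now $I(\sigma)$ is invertible. So if the path $I$ built so far spans a proper subspace, some continuation leaves this subspace. After finitely many continuations the path spans $\mathcal A$. We then append pieces to equalize the total durations of the three values, which makes the mean zero. Finally we rescale time to $[0,1]$, which multiplies each $I_w$ by a nonzero constant.

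Choose the $\sigma_l$ so that the $I(\sigma_l)$ form a basis of $\mathcal A$. Solving~\eqref{eq:CF} at these instants gives each $\bar y_w$ with an error $\Or(\eps^{m+1-|w|})$. Since $\bar u$ is constant, each $y_w$ is a linear combination of the $\bar y_{w'}$ of the same order, with coefficients polynomial in $\bar u$.
\end{proof}

\subsection{Two orders are not enough}
Consider a constant leakage inductance in series with an arbitrarily saturated magnetizing branch:
\begin{equation}\label{eq:example}
H=\frac{|\phi-b_0\psi|^2}{2L_0}+H_0(\psi),
\end{equation}
where $b_0,L_0>0$ and $H_0$ is smooth, radial and strongly convex.

\begin{proposition}\label{pr:two}
Fix the energy~\eqref{eq:example}, $R_s$, $c$ and a current $i_0$. For every $\omega\in\R$ there is a constant load for which the motor has an equilibrium with speed $\omega$, current $i_0$ and voltage $R_si_0$. The value of $y^2$ at this equilibrium does not depend on $\omega$.
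\end{proposition}

\begin{proof}
The equation $F=0$ reads $\nabla H_0(\psi)-\omega\J\psi=b_0i_0$. Its left side is strongly monotone in $\psi$, so it has a solution. Take $\phi=L_0i_0+b_0\psi$, $\bar u=R_si_0$, and $\ell$ equal to the value of $c\tau$ there. At this equilibrium, every $\bar y_w$ whose first letter is $0$ vanishes. With $(e_1,e_2)$ the standard basis, the other ones of order one or two are
\[
G_ki=\frac{e_k}{L_0},\quad G_lG_ki=0,\quad
G_k\bar G_0i=-\frac{R_s+b_0^2}{L_0^2}\,e_k.
\]
None of them depends on $\omega$.
\end{proof}

Thus the conclusion of~\cite{Source}, that saturation makes the saliency measurement informative, does not extend to all saturation laws. A general answer must use order three at least.

\section{Observability without a model}\label{sec:obs}
\begin{definition}
A quantity $q$ is \emph{universal of order $m$} if there is a smooth function $\Phi$ on an open set, both independent of the motor, such that $\Phi(y^m(p))$ is defined and equal to $q(p)$ for every motor and every state $p$. It is \emph{universal given $R_s$} if the same holds with $\Phi(R_s,y^m(p))$.
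\end{definition}

By Lemma~\ref{le:demod}, one injection period yields any universal quantity with an error $\Or(\eps)$. By the chain rule, if $q$ is universal of order $m$, then $G_aq$ is universal of order $m+1$, and likewise given $R_s$.

\subsection{The motor seen at fixed stator current}
Since $S$ is invertible, $(t,i,\psi,\omega)$ are local coordinates. \emph{Throughout section~\ref{sec:obs}, partial derivatives refer to these coordinates.} Set
\[
L:=\frac{\partial\phi}{\partial i}=S^{-1},\qquad
b:=\frac{\partial\phi}{\partial\psi}=-S^{-1}B,
\]
and let $b_k:=\nabla_\psi\phi_k=b^Te_k$. At zero flux $b$ commutes with rotations, so it has the form $\alpha\Id+\beta\J$ and its determinant is nonnegative. As $b$ is invertible and $\mathcal D$ is connected, $\Delta:=\det b$ is positive everywhere.

The function $K:=H-i\cdot\phi$ satisfies $dK=-\phi\cdot di+j\cdot d\psi$. Hence
\begin{equation}\label{eq:recip}
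j=\nabla_\psi K,\qquad \partial_{i_k}j=-b_k.
\end{equation}
We introduce the vector fields
\[
f:=\partial_t+F\cdot\partial_\psi+(c\tau-\ell)\partial_\omega,\qquad g_k:=\partial_{i_k},
\]
and the quantities
\[
E:=bF,\quad U:=R_si+E,\quad v:=b\J\psi,\quad N:=bb^T.
\]
Here $E=f\phi$ is the back electromotive force, and $U$ is the voltage that keeps the current constant. The positive definite matrix $N$ is the rotor resistance as seen from the stator.

Comparing actions on $(t,\phi,\psi,\omega)$ gives
\[
g_k=L_{1k}G_1+L_{2k}G_2,\qquad f=G_0+U_1G_1+U_2G_2.
\]
From $fi=0$ we get $U=-LG_0i$. So $L$ and $U$ are universal of order 1. Consequently $f$ and $g_k$ preserve universality, and raise the order by at most one.

By~\eqref{eq:recip}, $\partial_{i_k}F=b_k$ and $\partial_{i_k}\tau=v_k$. Therefore
\begin{equation}\label{eq:X}
X_k:=[g_k,f]=b_k\cdot\partial_\psi+cv_k\partial_\omega.
\end{equation}
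This gives $X_k\phi=Ne_k$. On the other hand $X_k\phi=g_kE-f(Le_k)$. Hence
\begin{equation}\label{eq:M}
N=M-R_s\Id,\qquad Me_k:=g_kU-f(Le_k),
\end{equation}
and $M$ is universal of order 2.

Finally let $Z:=[X_1,X_2]$. Its $\psi$-component is $\gamma:=X_1b_2-X_2b_1$, so
\begin{equation}\label{eq:Gamma}
\Gamma:=X_1(Me_2)-X_2(Me_1)=Z\phi=b\gamma,
\end{equation}
and $\Gamma$ is universal of order 4.

\subsection{The speed, the fluxes and the load}
For an $\R^2$-valued function $P$ of the state, define
\begin{equation}\label{eq:C}
\Cu(P):=\frac{X_1P_2-X_2P_1-\Gamma^TN^{-1}P}{2\sqrt{\det N}}.
\end{equation}
Given $R_s$, this operator is built from virtual measurements only. It computes a curl in the plane of the unmeasured rotor flux.

\begin{lemma}\label{le:curl}
Let $W$ be a smooth $\R^2$-valued function of the state such that $\partial_\omega W$ is everywhere a multiple of $\J\psi$. Then
\[
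2\,\Cu(bW)=\curl W:=\partial_{\psi_1}W_2-\partial_{\psi_2}W_1.
\]
\end{lemma}

\begin{proof}
Let $P:=bW$, so that $P_k=b_k\cdot W$, and let $W':=\partial W/\partial\psi$. By~\eqref{eq:X},
\begin{align*}
X_1P_2-X_2P_1={}&\gamma\cdot W+b_2^T(W'-W'^T)b_1\\
&+c\,(v_1b_2-v_2b_1)\cdot\partial_\omega W.
\end{align*}
The last term vanishes because $b_k\cdot\J\psi=v_k$. Moreover $W'-W'^T=(\curl W)\J$ and $b_2^T\J b_1=\Delta$. Thus
\begin{equation}\label{eq:curl}
X_1P_2-X_2P_1=\gamma\cdot W+\Delta\curl W.
\end{equation}
It remains to note that $\Gamma^TN^{-1}P=\gamma^Tb^T(bb^T)^{-1}bW=\gamma\cdot W$ and $\sqrt{\det N}=\Delta$.
\end{proof}

\begin{theorem}\label{th:speed}
For every motor and at every state,
\begin{equation}\label{eq:speed}
\boxed{\ \omega=\Cu(U-R_si).\ }
\end{equation}
Moreover, with $X\omega:=(X_1\omega,X_2\omega)^T$,
\begin{equation}\label{eq:rest}
\begin{aligned}
c&=\Cu(X\omega), & v&=X\omega/c,\\
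\phi&=-\J(L\J i+v), & |\psi|^2&=v^TN^{-1}v,\\
\tau&=i\cdot\J\phi, & \ell&=c\tau-f\omega.
\end{aligned}
\end{equation}
Hence, given $R_s$, the speed is universal of order 4 and the quantities~\eqref{eq:rest} are universal of order 8.
\end{theorem}

\begin{proof}
We have $U-R_si=bF$ with $F=-\nabla_\psi K+\omega\J\psi$. A gradient has zero curl and $\curl(\J\psi)=2$, so Lemma~\ref{le:curl} gives~\eqref{eq:speed}.

By~\eqref{eq:X}, $X\omega=cv=b(c\J\psi)$. Lemma~\ref{le:curl} with $W=c\J\psi$ then gives $c$, and $v$ follows. Next, $v^TN^{-1}v=|\J\psi|^2$.

Let $\varrho$ be the vector field generating the simultaneous rotations of $\phi$ and $\psi$. Since $H$ is invariant, $\varrho H=0$, $\varrho i=\J i$ and $\varrho j=\J j$. In our coordinates,
\begin{equation}\label{eq:rho}
\varrho=\J i\cdot\partial_i+\J\psi\cdot\partial_\psi.
\end{equation}
The identity $\varrho\phi=\J\phi$ reads $L\J i+v=\J\phi$, which gives $\phi$. The identity $\varrho H=0$ reads $i\cdot\J\phi+j\cdot\J\psi=0$, which gives $\tau$. The formula for $\ell$ follows from the definition of $f$. The orders are obtained by noting that each $X_k$ adds two.
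\end{proof}

Formula~\eqref{eq:speed} is exact in transients and for any load. It involves no integration, and it is smooth in $R_s$. A small error on $R_s$ therefore causes a proportionally small error on $\omega$, and no drift.

\subsection{The formula at zero stator frequency}
Consider an equilibrium with constant voltage and time-independent load. There $E=0$, so the term in $\Gamma$ disappears from~\eqref{eq:speed} and order three suffices. By Proposition~\ref{pr:two}, this is optimal.

The formula then has a simple meaning. Linearize the relation $u=L\,di/dt+U$ and the equations for $(\psi,\omega)$, with $\delta i$ as input. The input directions for $(\delta\psi,\delta\omega)$ are $X_1$ and $X_2$. Also $\partial U/\partial i=M$, because $fL=0$ at the equilibrium. In the Laplace variable $\zeta$, the small-signal impedance is thus
\[
\mathcal Z(\zeta)=\zeta L+M+\zeta^{-1}\bigl(X_1E\ \ X_2E\bigr)+\Or(\zeta^{-2}).
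\]
Since $L$ and $M$ are symmetric, \eqref{eq:speed} becomes
\begin{equation}\label{eq:imp}
\omega=\lim_{\zeta\to\infty}
\frac{\zeta\bigl(\mathcal Z_{21}(\zeta)-\mathcal Z_{12}(\zeta)\bigr)}{2\sqrt{\det(M-R_s\Id)}}.
\end{equation}
The speed is carried by the first non-reciprocal term of the impedance, and its sign can be read without knowing $R_s$. Without saturation this can be seen on the classical equivalent circuit, and small-signal models with saturation are developed in~\cite{Hinkkanen10}. The point of~\eqref{eq:imp} is that the saturation law cancels exactly.

The signal is weak. The linear data of the test motor in~\cite{Source} give $N\approx8\,\Omega$ and $L\approx0.095$\,H. At $\omega=10$\,rad/s and 50\,Hz, the leading skew-symmetric term is about $0.25\,\Omega$, against a reactance of $30\,\Omega$. At 500\,Hz this ratio is a hundred times smaller.

\subsection{The stator resistance}
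It remains to split $M$ into $R_s\Id$ and $N$. We do so by finding, at each state, a linear relation between the $X_k$ and longer brackets.

Let $\V$ be the space of directions spanned by $\partial_{\psi_1},\partial_{\psi_2},\partial_\omega$. Every bracket of $f,g_1,g_2$ of length at least two annihilates $t$ and $i$, so it lies in $\V$. By~\eqref{eq:curl} with $W=\J\psi$, the $\omega$-component of $Z$ is $c(\gamma\cdot\J\psi+2\Delta)$. Writing $\gamma=\tilde\gamma_1b_1+\tilde\gamma_2b_2$, we get $Z=\tilde\gamma_1X_1+\tilde\gamma_2X_2+2c\Delta\partial_\omega$. So $(X_1,X_2,Z)$ is a basis of $\V$ at each state, and
\begin{equation}\label{eq:dw}
\partial_\omega=\mu Z-a_1X_1-a_2X_2,
\end{equation}
where $\mu,a_1,a_2$ depend only on $(i,\psi)$.

Let $Y_k:=[f,X_k]$, and let $\mathcal B$ be the list of brackets
\[
[g_l,X_k],\quad[X_k,Z],\quad[X_l,Y_k],\quad[Z,Y_k],
\]
with $k,l\in\{1,2\}$. Their lengths are between 3 and 7.

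\begin{lemma}\label{le:rank}
For every motor and every state $p$, some element of $\mathcal B$ is not a multiple of $Z$ at $p$.
\end{lemma}

\begin{proof}
Suppose not, and write $\equiv$ for equality at $p$ modulo $Z(p)$. By~\eqref{eq:X}, $X_k$ commutes with $\partial_\omega$. Bracketing~\eqref{eq:dw} with $X_k$ gives
\begin{align*}
0={}&(X_k\mu)Z+\mu[X_k,Z]\\
&-\textstyle\sum_la_l[X_k,X_l]-\sum_l(X_ka_l)X_l.
\end{align*}
The first three terms are $\equiv0$, so $X_ka_l(p)=0$ for all $k,l$. Also $\partial_\omega a_l=0$, and $X_1,X_2,\partial_\omega$ span $\V$. Hence $Y_ka_l(p)=0$. Using~\eqref{eq:dw} again,
\begin{align*}
[\partial_\omega,Y_k]={}&\mu[Z,Y_k]-(Y_k\mu)Z\\
&-\textstyle\sum_la_l[X_l,Y_k]+\sum_l(Y_ka_l)X_l\equiv0.
\end{align*}

We now compute this bracket in another way. By the Jacobi identity it equals $[[\partial_\omega,f],X_k]$, and by~\eqref{eq:rho},
\[
[\partial_\omega,f]=\varrho-\textstyle\sum_l(\J i)_lg_l-(\partial_\omega\ell)\partial_\omega.
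\]
Since $X_ki=0$ and $[g_l,X_k]\equiv0$, we obtain
\begin{equation}\label{eq:contr}
0\equiv[\varrho,X_k]+(X_k\partial_\omega\ell)\,\partial_\omega,\qquad k=1,2.
\end{equation}
Rotation invariance gives $[\varrho,f]=0$, while $[\varrho,g_1]=-g_2$ and $[\varrho,g_2]=g_1$. Hence $[\varrho,X_1]=-X_2$ and $[\varrho,X_2]=X_1$. By~\eqref{eq:contr}, $X_1(p)$ and $X_2(p)$ both lie in the span of $Z(p)$ and $\partial_\omega$. This is impossible, because $X_1,X_2,Z$ are independent.
\end{proof}

\begin{theorem}\label{th:Rs}
The stator resistance is universal of order 15. Consequently so are $\omega$, $\phi$, $|\psi|^2$, $\tau$, $\ell$ and $c$.
\end{theorem}

\begin{proof}
We first show that if $V$ is a bracket of $f,g_1,g_2$ of length $k\ge3$, then $V\phi$ is universal of order $k$. For lengths one and two we have
\[
g_l\phi=Le_l,\quad f\phi=U-R_si,\quad X_l\phi=Me_l-R_se_l.
\]
Write $V=[V',V'']$, so that $V\phi=V'(V''\phi)-V''(V'\phi)$. By induction, $V''\phi$ is universal up to a constant, or up to $-R_si$ when $V''=f$. A constant is annihilated by $V'$. If $V''=f$, then $V'$ has length at least two and annihilates $i$. The second term is treated in the same way, which proves the claim.

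For $V\in\mathcal B$, decompose
\begin{equation}\label{eq:dec}
V=\alpha_{V,1}X_1+\alpha_{V,2}X_2+\beta_VZ.
\end{equation}
We show that these coefficients are universal. If a vector of $\V$ annihilates $y^8$, then by Theorem~\ref{th:speed} it annihilates $\omega$ and $\phi$. It is then zero, because $d\phi=b\,d\psi$ on $\V$. Thus the matrix $T$ with columns $X_1y^8,X_2y^8,Zy^8$ has rank three at every state, and
\[
(\alpha_{V,1},\alpha_{V,2},\beta_V)^T=(T^TT)^{-1}T^T\,Vy^8.
\]
This expression does not contain $R_s$, and has order at most $8+7=15$.

Applying~\eqref{eq:dec} to $\phi$ gives $V\phi=(M-R_s\Id)\alpha_V+\beta_V\Gamma$. Therefore
\begin{equation}\label{eq:Rs}
R_s=\frac{\sum_{V\in\mathcal B}\alpha_V\cdot(M\alpha_V+\beta_V\Gamma-V\phi)}{\sum_{V\in\mathcal B}|\alpha_V|^2}.
\end{equation}
The denominator never vanishes, by Lemma~\ref{le:rank}. Substituting~\eqref{eq:Rs} for $R_s$ in the functions $\Phi(R_s,y^8)$ of Theorem~\ref{th:speed} proves the last assertion.
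\end{proof}

\section{Identification of the magnetic energy}\label{sec:ident}
For any real $k\ne0$, replacing $(\phi_r,\imath_r,R_r)$ by $(k\phi_r,\imath_r/k,k^2R_r)$ leaves the stator quantities unchanged. This is the familiar freedom in the turns ratio. In~\cite{Source} the energy is also invariant under simultaneous reflection of the two fluxes. We show that for global motors with this symmetry the energy has no other ambiguity, apart from an additive constant.

\begin{theorem}\label{th:ident}
Consider two motors, the second denoted with primes, each with a given state at $t=0$. Suppose they produce the same stator current for every piecewise constant voltage, as long as both solutions exist. Then $R_s'=R_s$, $c'=c$, and there is one rotation $Q$ such that along all these solutions
\[
\phi'=\phi,\quad\omega'=\omega,\quad\psi'=Q\psi,\quad j'=Qj.
\]
If both motors are global, then
\begin{equation}\label{eq:ident}
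H'(\phi,Q\psi)=H(\phi,\psi)+\text{constant}\quad\text{on }\R^4.
\end{equation}
If in addition both energies have the reflection symmetry, then $Q=\pm\Id$. Their magnetic models then differ only by the turns ratio $k=\pm\sqrt{R_r'/R_r}$.
\end{theorem}

\begin{proof}
Any input can be continued from any instant by~\eqref{eq:inj}. Letting $\eps\to0$ in Lemma~\ref{le:demod} shows that the two motors have the same $y^{15}$ at each instant. By Theorems~\ref{th:speed} and~\ref{th:Rs}, they have the same $R_s,c,\phi,\omega,N,v$ and $E$.

Let $Q(t):=b'^{-1}b$. Since $N=N'$ and both determinants are positive, $Q(t)$ is a rotation. It is continuous and piecewise smooth in $t$. The equality $v=v'$ gives $\psi'=Q\psi$, and $E=E'$ gives $\dot\psi'=Q\dot\psi$. Hence $\dot Q\psi=0$. As $\dot Q$ is a multiple of $\J Q$, it vanishes wherever $\psi\ne0$.

On an interval where $\psi=0$ we have $j=0$, hence $B^T\dot\phi=0$. The fluxes of both motors are then constant, and so is $Q$. Thus $\dot Q=0$ on a dense set, and $Q(t)=Q(0)$, which does not depend on the input. The rotor equation now gives $j'=Qj$.

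Suppose the motors are global. We claim that the fluxes reached by the first motor are dense in $\R^4$. Given a target $(\phi^*,\psi^*)$, choose a smooth path $\psi(t)$ on $[0,1]$ with $\psi(1)=\psi^*$, whose initial value and velocity are those prescribed by the initial state. Solve
\[
\dot\omega=c\,\dot\psi\cdot\J\psi-c\,\omega|\psi|^2-\ell(t,\omega),
\]
which has no finite escape time. Put $j:=\omega\J\psi-\dot\psi$, obtain $\phi$ from (P2), and let $u:=\dot\phi+R_si$. This is a solution of~\eqref{eq:model} from the given initial state. A pulse of duration $\delta$ and amplitude $(\phi^*-\phi(1))/\delta$ then brings the fluxes within $\Or(\delta)$ of the target. Approximating $u$ by piecewise constant inputs proves the claim.

By (P1), the solutions of the second motor exist under the same inputs. On the set of reached fluxes, $i'=i$ and $j'=Qj$ say that $H'(\phi,Q\psi)-H(\phi,\psi)$ has zero gradient. By density we get~\eqref{eq:ident}.

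Finally, \eqref{eq:ident} gives $B'(0)Q=B(0)$. With the reflection symmetry, $B(0)$ and $B'(0)$ commute with all orthogonal matrices. They are therefore nonzero multiples of $\Id$, and $Q=\pm\Id$.
\end{proof}

The energy can also be computed. Along a trajectory with $\psi\ne0$, the modulus of $\psi$ is given by~\eqref{eq:rest}, and its argument has derivative $v^TN^{-1}E/|\psi|^2$. This yields $\psi$ up to a constant rotation. The rotor current is then $j=\omega\J\psi-\dot\psi$, and $H$ is obtained by integrating $i\cdot d\phi+j\cdot d\psi$. No rotor measurement and no parametrization of $H$ is needed.

\section{Sensorless control without a model}\label{sec:control}
\subsection{The control law}
We want $\omega$ to follow $\omega^*(t)$, and $|\psi|^2=|\phi_r|^2/R_r$ to follow $r^*(t)>0$. This measure of the rotor flux does not depend on the turns ratio. We assume that $h^*:=(\ln r^*,\omega^*)$ is smooth, and bounded together with its first three derivatives. No excitation is required of the reference, so the motor may stay at zero stator frequency forever.

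We use input-output linearization, as in~\cite{Marino93} for the unsaturated IM with measured state. For $\psi\ne0$, let $h:=(\ln|\psi|^2,\omega)$. Then
\begin{align}
\dot h&=G_0h=\bigl(-2\psi\cdot j/|\psi|^2,\ -c\,j\cdot\J\psi-\ell\bigr),\label{eq:hdot}\\
\ddot h&=G_0^2h+Du,\qquad
D=-\begin{pmatrix}2\psi^T/|\psi|^2\\ c(\J\psi)^T\end{pmatrix}B^T.\nonumber
\end{align}
The matrix $D$ is invertible, and its columns are $G_1G_0h$ and $G_2G_0h$. Fix a gain $\lambda>0$ and set
\begin{align*}
\xi&=(\xi_1,\xi_2):=(h-h^*,\ G_0h-\dot h^*),\\
\kappa&:=D^{-1}\bigl(\ddot h^*-G_0^2h-2\lambda\xi_2-\lambda^2\xi_1\bigr).
\end{align*}
Then
\begin{equation}\label{eq:xi}
\dot\xi=A\xi+\bigl(0,\ D(u-\kappa)\bigr),
\end{equation}
where $A$ is a Hurwitz matrix depending only on $\lambda$.

By Theorem~\ref{th:speed}, $\kappa$ is a function of $R_s$, $y^{10}$ and the reference. By Theorem~\ref{th:Rs}, it is therefore given on $\{\psi\ne0\}$ by a smooth function of $(y^{15},h^*,\dot h^*,\ddot h^*)$ that does not depend on the motor.

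The controller is as follows. Fix a voltage $u^0\ne0$, take $s$ from Lemma~\ref{le:demod} with $m=15$, and let $t_k:=k\eps$. On $[t_k,t_{k+1})$ apply
\[
u(t)=\bar u_k+s\bigl((t-t_k)/\eps\bigr).
\]
At time $t_{k+1}$, evaluate the universal formulas for $|\psi|^2$ and $\kappa$ on the estimate $\hat y$ and the reference at $t_k$. Call the results $\hat r_k$ and $\hat\kappa_k$. Let $k_0$ be the first index with $\hat r_k>(1-t_k)^5$, and set
\begin{equation}\label{eq:law}
\bar u_k:=\begin{cases}u^0,&k\le k_0,\\ \hat\kappa_{k-1},&k>k_0.\end{cases}
\end{equation}
The first phase magnetizes the motor; $\hat\kappa_k$ is not computed for $k<k_0$.

\subsection{Semiglobal practical tracking}
\begin{theorem}\label{th:control}
For every global motor and every compact set of initial states $(\phi,\psi,\omega)\in\R^5$, there are $\eps_0,C>0$ such that the following holds for $0<\eps\le\eps_0$. The law~\eqref{eq:law} is well defined, the fluxes, speed and voltage are bounded on $[0,\infty)$, and
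\[
|\omega-\omega^*|+\bigl||\psi|^2-r^*\bigr|\le C(e^{-\nu t}+\eps),
\]
where $\nu>0$ depends only on $\lambda$. This remains true under current sample errors bounded by $\eps^{16}$.
\end{theorem}

\begin{proof}
\emph{Accuracy of the estimates.} Let $\mathcal K\subset\R^5$ be compact. On $[0,\infty)\times\mathcal K$, $y^{15}$ is a continuous function of $(\phi,\psi,\omega)$ and of finitely many derivatives of $\ell$, which are bounded. Any values of these derivatives are attained by a polynomial load. So each limit of values of $y^{15}$ is itself a value of $y^{15}$ for some motor at a point of $\mathcal K$. The closure of these values is thus a compact subset of the domain of the universal formulas, which are Lipschitz near it. By Lemma~\ref{le:demod},
\begin{equation}\label{eq:acc}
\hat r_k=|\psi(t_k)|^2+\Or(\eps),\quad
\hat\kappa_k=\kappa(p(t_k))+\Or(\eps),
\end{equation}
uniformly for states in $\mathcal K$ and bounded $\bar u_k$. The second estimate requires $\psi\ne0$ on $\mathcal K$.

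\emph{Magnetization.} Let $p^0$ be the solution with the constant input $u^0$, which exists by (P1). We claim that $|\psi^0(t)|^2>(1-t)^5$ for some $t\in[0,1)$. Otherwise $\psi^0$, $\dot\psi^0$ and $\ddot\psi^0$ all vanish at $t=1$. The first two conditions give $j=0$, hence $\phi=0$ by (P2), and $i=0$. But then $\ddot\psi^0=-B^Tu^0\ne0$, a contradiction.

By compactness there is $\eta>0$ such that, for every initial state considered,
\[
|\psi^0(t)|^2>(1-t)^5+\eta\quad\text{for some }t\in[0,1-\eta].
\]
Extend $s$ periodically. As $s$ has zero mean, replacing $\phi$ by $\phi-\eps\int_0^{t/\eps}s$ turns the injection into an $\Or(\eps)$ perturbation of the equations. By Gr\"onwall's lemma, the solution with input $u^0+s(t/\eps)$ is within $\Or(\eps)$ of $p^0$ on $[0,1]$. With~\eqref{eq:acc}, this gives $t_{k_0}\le1-\eta$ for small $\eps$. Hence $|\psi|^2\ge\eta^5/2$ at $t_{k_0}$ and $t_{k_0+1}$.

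\emph{Tracking.} Since $A$ is Hurwitz, there are a norm $\|\cdot\|$ and $\nu>0$ such that $\|\Id+\eps A\|\le1-\nu\eps$ for small $\eps$. By the previous step, $\|\xi\|\le\rho$ at $t_{k_0}$ and $t_{k_0+1}$, for some $\rho\ge1$ independent of $\eps$ and of the initial state.

When $\|\xi\|\le\rho+1$, the quantities $|\psi|$, $1/|\psi|$, $\omega$ and $\ell$ are bounded. Then $j$ is bounded by~\eqref{eq:hdot}, and $\phi$ by (P2). So the state lies in a fixed compact set $\mathcal K$ on which $\psi\ne0$. Let $u_{\max}:=|u^0|+1+\sup|\kappa|$, where the supremum is over $[0,\infty)\times\mathcal K$.

Let $k>k_0$. Assume that $\|\xi\|\le\rho$ at $t_{k-1}$ and $t_k$, and that $|\bar u_{k-1}|\le u_{\max}$; this holds for $k=k_0+1$. By~\eqref{eq:acc}, $\bar u_k=\kappa(p(t_{k-1}))+\Or(\eps)$, so $|\bar u_k|\le u_{\max}$ for small $\eps$. The state therefore moves by $\Or(\eps)$ on $[t_{k-1},t_{k+1}]$, and $\bar u_k-\kappa(p(t))=\Or(\eps)$ there. We integrate~\eqref{eq:xi} over $[t_k,t_{k+1}]$. Since $D$ varies by $\Or(\eps)$ and $s$ has zero mean,
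\[
\xi(t_{k+1})=(\Id+\eps A)\xi(t_k)+\Or(\eps^2).
\]
Thus
\[
\|\xi(t_{k+1})\|\le(1-\nu\eps)\|\xi(t_k)\|+C_1\eps^2,
\]
with $C_1$ independent of $k$, $\eps$ and the initial state. For $\eps\le\nu/C_1$ the right side is at most $\rho$, which closes the induction. Iterating gives
\[
\|\xi(t_k)\|\le\rho\,e^{-\nu(t_k-t_{k_0+1})}+C_1\eps/\nu.
\]
The theorem follows, since $t_{k_0+1}\le1$, the state is bounded before that time, and $\xi$ varies by $\Or(\eps)$ within each later period.
\end{proof}

\section{Conclusion}
For the nondegenerate energy-based IM, signal injection determines the speed at every state, with no saliency and no knowledge of the motor. For global motors it also determines the saturation law, and it allows semiglobal practical tracking by a controller that contains no motor parameter.

These results concern a model with one rotor cage, constant resistances, no iron losses, no slot harmonics and no voltage limit. We do not claim that the orders 4, 8 and 15 are minimal. The accuracy required at order 15 is far beyond real current sensors, so Theorems~\ref{th:Rs} and~\ref{th:control} establish what is possible in principle. The part closest to practice is~\eqref{eq:imp}, which needs only $R_s$ and a small-signal impedance measurement. We have not tested it experimentally.

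\end{document}
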